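# Piecewise Linear Structure Can Be Hard to Learn: Conditional Lower Bounds for Working Set Algorithms and Online Halfspace Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

A working set algorithm minimizes a sum of $m$ piecewise terms on $\mathbb{R}^n$ through subproblems that keep a few terms and linearize the rest. For constraints, Clarkson's algorithm needs only $O(n\log m)$ small subproblems. We ask whether hinge losses admit the same guarantee when the terms are explicit and the strongly convex part of the objective is accessed through subproblem and first-order oracles. With unlimited computation between rounds they do, if a subproblem may take a maximum of several linearizations. With polynomial computation they do not, under average-case hardness assumptions. If learning with errors is hard in dimension $k$ with modulus about $2^{k^\rho}$, then $n^{1+\rho-\varepsilon}$ rounds are needed on instances with $m=\mathrm{poly}(n)$. If sparse noisy parities and planted dense subhypergraphs are hard, then no polynomial-time algorithm can keep both its round count and its subproblem size below $\mathrm{poly}(n)\,m^{o(1)}$. The same assumptions give the same bounds on the mistakes of polynomial-time online learners of halfspaces, even when all points are known in advance and $O(n\log m)$ mistakes are achievable with unlimited computation.

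## 1 Introduction

Many training objectives are sums of piecewise linear terms. At the solution, most terms typically lie inside one linear piece. A solver that knew these pieces could add them into one linear function and discard the data behind them. Working set algorithms try to learn the pieces by guessing, solving a small subproblem, and revising the guess.

For constraints, this process is well understood. Given $m$ convex constraints in $\mathbb{R}^n$, Clarkson's algorithm finds the exact solution after an expected $O(n\log m)$ subproblems with $O(n^2)$ constraints each [1, 2]. The bound contains no condition number. Choosing the subproblems takes polynomial time, and the objective is touched only through the subproblem solver.

Johnson and Guestrin [3, 4] placed constraints and piecewise losses in one framework, with the aim of learning the relevant terms quickly. Their guarantees relate progress to a region on which the subproblem is exact, and do not bound the subproblem's size. Clarkson's analysis does not supply such a bound, because the combinatorial dimension of a soft-margin problem grows with $m$ [5]. It is natural to ask whether the unification extends to Clarkson's guarantee.

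We show that the obstacle is computational. With unlimited computation between rounds, hinge losses need only $O(n\log m)$ rounds. With polynomial computation, they need polynomially more under learning with errors. Under two other assumptions, they need more than any fixed power of $n$. The hard instances have the most favorable structure possible: every term is linear at the solution.

The same construction applies to a basic problem in learning theory. Given $m$ points labeled by an unknown halfspace, the Halving algorithm predicts the labels in any order with $O(n\log m)$ mistakes [6], but its implementation is inefficient. The efficient cutting plane learner [7] pays for every bit of precision in the margin. Under our assumptions, that cost is unavoidable up to logarithmic factors. To our knowledge, no computational lower bound was known for this problem.

Our lower bounds are conditional, and they concern exact identification on very ill-conditioned instances. They do not contradict convergence rates that depend on conditioning.

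## 2 Working set framework

We study the problem
$$\underset{\mathbf{x}\in\mathbb{R}^n}{\text{minimize}}\ f(\mathbf{x}):=\psi(\mathbf{x})+\sum_{i=1}^m |r_i(\mathbf{x})|\,,\tag{P}$$
where $\psi$ is proper, closed and strongly convex, and each $r_i$ is affine. Since $|z|=2\max(z,0)-z$, this is equivalent to minimizing $\psi$ plus weighted hinge losses. We denote the solution by $\mathbf{x}^\star$.

A *model* consists of a working set $\mathcal{W}\subseteq[m]$ and coefficients $\lambda_i\in[-1,1]$. It defines the function
$$\Phi_{\mathcal{W},\lambda}(\mathbf{x}):=\sum_{i\in\mathcal{W}}|r_i(\mathbf{x})|+\sum_{i\notin\mathcal{W}}\lambda_i r_i(\mathbf{x})\,,$$
and its *size* is $|\mathcal{W}|+1$. A *subproblem* is to minimize $\psi$ plus the maximum of several models. The subproblems of [3] use one model with $\lambda_i=\pm1$. Bundle methods use several models with empty working sets.

A *working set algorithm* knows every $r_i$ and accesses $\psi$ in rounds. In each round it submits subproblems and points, where a point has size 1 and the total size of all models and points is at most $w$. It receives the exact minimizer of each subproblem. At each minimizer and each submitted point, it also receives the value and the minimum-norm subgradient of $\psi$. Between rounds, it may compute anything about the terms. We call it *efficient* if it is randomized and runs in time polynomial in the encoding length of the terms.

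In this framework, there is no information-theoretic obstacle to using few rounds.

**Proposition 2.1** (Few rounds suffice with unlimited computation—proven in Appendix A)**.** *Let $w\ge 2(n+1)^2$. A randomized working set algorithm, not required to be efficient, finds $\mathbf{x}^\star$ for every instance of (P) in an expected number of rounds at most*
$$3+\frac{n\log(2m+1)}{\log\left(w/(n+1)^2\right)}\,.$$

**Hardness assumptions** Let $k$ be a growing parameter. Two distributions are *$\epsilon$-indistinguishable* if every polynomial-size circuit family has advantage at most $\epsilon$ between them for all large $k$. We use either A1 alone, or A2 and A3 together.

- **A1.** *Learning with errors, with exponent $\rho\in(0,1)$.* Let $q=2^{\lfloor k^\rho\rfloor}$. There is an efficiently samplable distribution $\chi$ on the integers in $[-k,k]$ with the following property. For every polynomial $J$, let $\mathbf{A}\in\mathbb{Z}_q^{J\times k}$ be uniform, and draw the entries of $\mathbf{y}$ and $\mathbf{e}$ independently from $\chi$. Then $(\mathbf{A},\mathbf{A}\mathbf{y}+\mathbf{e}\bmod q)$ is $1/k$-indistinguishable from uniform.
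- **A2.** *Sparse noisy parities.* There is a $\theta>0$ such that the following holds for every integer $\alpha$ and every sufficiently large constant $\ell$. Draw $K^\alpha$ independent uniform $\ell$-subsets of $[K]$ and a uniform $Y\in\{0,1\}^K$. Compute the parity of $Y$ on each subset, and flip each parity independently with probability $K^{-\theta}$. Given the subsets, these bits are $1/K$-indistinguishable from uniform as $K$ grows.
- **A3.** *Planted dense subhypergraphs.* The following holds for all integers $\beta\ge2$ and $g\ge3$ and every sufficiently large constant $\ell$. Let $K=k^g$ and $M=K^{\beta+2}$. Draw $M$ independent uniform $\ell$-subsets of $[K]$ and a hidden uniform $k$-subset $U$. Replace each $\ell$-subset, independently with probability $k^\beta/M$, by a uniform $\ell$-subset of $U$. The resulting list is $1/k$-indistinguishable from the original.

A1 is Regev's problem [8] with a subexponential modulus and the small secrets of [9]. A2 is the low-noise sparse parity assumption [10, 11, 12]. A3 is a planted form of the hypergraph dense-versus-random conjecture [13], in the regime where the planted part has lower log-density than its host. Low-degree tests are known to fail in this regime [14]. Those works include each edge independently and do not require inverse-polynomial advantage. We use precisely the version stated above.

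**Definition 2.2** (Admissible exponents)**.** A constant $p$ is *admissible* if A1 holds for some $\rho>p-1$, or if A2 and A3 both hold. In the second case, every constant is admissible.

## 3 Theoretical results

We first construct sequences of hyperplanes whose sides are hard to predict. Both lower bounds follow from this construction. Throughout, "polynomial" means polynomial in $k$, and $k$ is large. We write $\Gamma:=2^{\lceil(\log_2k)^2\rceil}$, which eventually exceeds every polynomial.

### 3.1 A general mechanism for hiding piecewise linear structure

Fix a polynomially bounded power of two $B$. A *chain* with dimension $N$, length $T$, margin $\delta$ and error $\epsilon$ is a polynomial-time sampler with three outputs:

- affine functions on $\mathbb{R}^N$, divided into groups $G_1,\dots,G_T$ of predetermined sizes;
- a hidden point $\mathbf{u}$;
- for each $t$, a sequence of $B-1$ members of $G_t$, which we call *ruler $t$*.

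All coefficients and coordinates are dyadic rationals of polynomial magnitude, and $\delta\le\frac12$ is a power of two. We require three properties.

- **C1.** *Margin:* Every function satisfies $|r(\mathbf{u})|\ge\delta$.
- **C2.** *Rulers:* For some $b_t\in\{0,\dots,B-1\}$, the first $b_t$ members of ruler $t$ are positive at $\mathbf{u}$, and the others are negative.
- **C3.** *Unpredictability:* For every $t$, suppose a polynomial-size circuit sees all the functions, the signs at $\mathbf{u}$ of groups $G_1,\dots,G_{t-1}$, and ruler $t$. If it outputs at most $w$ numbers, they include $b_t$ with probability at most $w/B+\epsilon$.

A chain with $T=N$ is easy to build. Draw each $u_t$ uniformly from $\{0,\dots,B-1\}$. Let both $G_t$ and ruler $t$ consist of the functions $x_t-l+\frac12$ for $l=1,\dots,B-1$. This *base chain* has margin $\frac12$ and error $0$.

To obtain $T\gg N$, we run many chains in the same coordinates at finer and finer scales. The difficulty is that fine-scale hyperplanes pass very close to $\mathbf{u}$, so their offsets reveal its coarse digits. We therefore encrypt those offsets. The encryption must be undone by a real linear function of a few extra coordinates.

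A *$(J,L)$-mask* is a polynomial-time sampler that outputs a key $\mathbf{y}\in[-k,k]^k$ and $J$ lists of pairs $(\mathbf{z},v)$. The lists have a common, fixed length, and all numbers are dyadic. Each pair has $\|\mathbf{z}\|_1\le k$ and $v\in q^{-1}\mathbb{Z}\cap[0,1)$, where $q\ge2^L$ is a power of two. The *residual* of a pair is the distance from $v-\langle\mathbf{z},\mathbf{y}\rangle$ to the nearest integer. We require two properties.

- **M1.** *Linear decryption:* Every list contains a pair with residual at most $2^{-L}$. Every residual is either at most $2^{-L}$ or at least $1/\Gamma$.
- **M2.** *Hiding:* Without the key, the lists are $4/k$-indistinguishable from efficiently samplable *null lists*. In null lists, the values $v$ are uniform on their grid and independent of one another and of the vectors $\mathbf{z}$.

Masks let us multiply the length of a chain while only adding to its dimension.

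**Lemma 3.1** (Composition—proven in Appendix B)**.** *Suppose there is a chain with $J$ functions and parameters $(N,T,\delta,\epsilon)$. Let $S$ be a polynomially bounded positive integer, $\eta:=\delta/(16\Gamma^2)$, and $L:=(S+1)\log_2(1/\eta)$. If a $(J,L)$-mask exists, then there is a chain with parameters*
$$\left(N+Sk,\ \ ST,\ \ 2^{-L},\ \ \epsilon+4S/k\right).$$

**Lemma 3.2** (Existence of masks—proven in Appendix C)**.** *Let $J$ and $L\ge2\log_2\Gamma$ be polynomially bounded.*

1. *Under A1, a $(J,L)$-mask exists whenever $L\le k^\rho/2$.*
2. *Under A2 and A3, a $(J,L)$-mask always exists.*

The second part provides arbitrarily many more bits of precision than the key has coordinates. It uses a planted set of vertices as a trapdoor for noisy parities, an idea due to Applebaum, Barak and Wigderson [11]. Here the trapdoor also makes decryption real-linear in only $k$ variables.

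**Corollary 3.3** (Long chains)**.** *Let $p$ be admissible and $p'$ be any constant. For an infinite sequence of dimensions $n$, there is a chain of dimension $n-1$ with*
$$T\ge2n^p,\qquad B\ge n^{p'+1},\qquad \epsilon=o(1),\qquad \log(1/\delta)=O\!\left(\frac{T\log^2n}{n}\right),$$
*and with $\mathrm{poly}(n)$ functions.*

*Proof.* Fix a constant $d\ge2$ and an integer $2\le S\le\sqrt k$. Start with the base chain in dimension $Sk$, and apply Lemma 3.1 $d$ times. Each application increases the number of functions polynomially. The result has
$$n-1=(d+1)Sk,\qquad T=S^{d+1}k,\qquad \epsilon=4dS/k,\qquad \log(1/\delta)=O(S^d\log^2k).$$
The quantities $n$ and $T$ do not depend on $B$, so we may take $B\ge n^{p'+1}$.

Under A2 and A3, take $S=\lfloor\sqrt k\rfloor$. Then $T=\Theta(n^{1+d/3})$.

Under A1, take $S=\lfloor k^{\rho/d}/\log^2k\rfloor$. Every mask used then has $L=o(k^\rho)$, as Lemma 3.2 requires. Also $T/n=k^{\rho-o(1)}$ and $n\le k^{1+\rho/d}$, so $T\ge n^{1+\rho/(1+\rho/d)-o(1)}$.

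In either case, a large enough $d$ gives $T\ge2n^p$. ∎

Append a coordinate equal to 1 to $\mathbf{u}$, and rescale by polynomially bounded powers of two. The functions become linear forms $\langle\mathbf{a}_i,\cdot\rangle$ on $\mathbb{R}^n$, with signs $\sigma_i\in\{\pm1\}$ at $\mathbf{u}$. After dividing $\delta$ by a polynomial factor, we have
$$\|\mathbf{a}_i\|_1\le1,\qquad \|\mathbf{u}\|_\infty\le\tfrac12,\qquad \sigma_i\langle\mathbf{a}_i,\mathbf{u}\rangle\ge\delta\,.\tag{1}$$

### 3.2 Lower bound for working set algorithms

**Theorem 3.4** (Working set lower bound—proven in Appendix D)**.** *Let $p$ be admissible and $p'$ be any constant. For an infinite sequence of dimensions $n$, there is an efficiently samplable distribution over instances of (P) with the following properties.*

1. *The instances have $m=\mathrm{poly}(n)$ terms, and $r_i(\mathbf{x}^\star)\ne0$ for every $i$.*
2. *Every efficient working set algorithm with $w\le n^{p'}$ has probability $o(1)$ of outputting the signs of $r_1(\mathbf{x}^\star),\dots,r_m(\mathbf{x}^\star)$ within $n^p$ rounds.*

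*In particular, under A2 and A3, no efficient working set algorithm solves all instances of (P) with both the number of rounds and $w$ bounded by $\mathrm{poly}(n)\,m^{o(1)}$.*

On these instances, the subproblem with an empty working set and the correct signs already has minimizer $\mathbf{x}^\star$. All of the difficulty is in choosing it. The proof assigns rapidly decreasing weights to the groups of a chain. It then builds $\psi$ so that a round reveals nothing beyond the first group that the round guesses incorrectly.

**Relation to existing bounds** The nested construction of $\psi$ follows the resisting oracles of Nemirovski and Yudin [15]. An argument based on information alone cannot prove Theorem 3.4, because Proposition 2.1 solves the same instances in $O(n)$ rounds with $w=n^3$. Streaming lower bounds such as [5] rely on limited memory, whereas our algorithms may store and reread all the terms. Algorithms that read $\psi$ explicitly, including parametric search [16] and recent strongly polynomial linear programming [17], lie outside the oracle model. PW-BLITZ [3] lies inside it when its line search uses function evaluations and its subproblems respect the size bound.

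### 3.3 Lower bound for online learning

An online learner receives points $\mathbf{a}_1,\dots,\mathbf{a}_m\in\mathbb{Q}^n$ in advance. For $i=1,\dots,m$, it predicts the label $\sigma_i=\operatorname{sign}\langle\mathbf{a}_i,\mathbf{u}\rangle$ and is then told the true label. It may use any prediction rule. This is the known-sequence model of [18].

**Theorem 3.5** (Online halfspace lower bound)**.** *Let $p$ be admissible. For an infinite sequence of dimensions $n$, there is an efficiently samplable distribution over sequences of $m=\mathrm{poly}(n)$ labeled points satisfying (1), on which every polynomial-time randomized learner makes*
$$\text{at least } n^p\quad\text{and}\quad\Omega\!\left(\frac{n\log(1/\delta)}{\log^2n}\right)$$
*mistakes in expectation. In particular, under A2 and A3, no polynomial-time learner has mistake bound $\mathrm{poly}(n)\,m^{o(1)}$.*

*Proof.* Present the chain of Corollary 3.3, with $p'=1$, one group at a time. We use the learner to predict $b_t$. Run it on the true labels of $G_1,\dots,G_{t-1}$. Continue through $G_t$, reporting each prediction as correct, and count its positive predictions on ruler $t$.

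If the real learner makes no mistake on $G_t$, this simulation agrees with the real run and the count is $b_t$. By C3, that happens with probability at most $1/B+\epsilon=o(1)$. The expected number of mistakes is therefore at least $(1-o(1))T$, and Corollary 3.3 gives both bounds. ∎

**Relation to existing learners**

- *Halving:* There are at most $(2m+1)^n$ labelings, so Halving [6] makes $O(n\log n)$ mistakes on these sequences.
- *Cutting planes:* The reduction of Maass and Turán [7], with Vaidya's method [19], makes $O(n\log(n/\delta))$ mistakes in polynomial time. On these sequences, no efficient learner improves this by more than $O(\log^2 n)$.
- *Batch learning:* Halfspaces can be learned from random examples with no dependence on precision, even in strongly polynomial time [20]. Theorem 3.5 shows that, under A2 and A3, an efficient learner's mistake bound cannot have this independence.
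- *Earlier separations:* Blum [21] separated efficient batch and online learning using a concept class built from one-way functions. Our class is ordinary halfspaces on an explicit set of polynomial size. The cryptography enters only through the locations of the points.

## 4 Comparing constraints and losses

The table lists round bounds for $m=\mathrm{poly}(n)$ and $w=n^3$. In the lower bounds, the degree of the polynomial $m$ depends on $p$.

| Terms | Computation between rounds | Rounds | Source |
|---|---|---|---|
| Constraints | Polynomial | $O(n\log n)$ | [1, 2] |
| Hinge losses | Unlimited | $O(n)$ | Proposition 2.1 |
| Hinge losses | Polynomial, under A1 | more than $n^p$ for every $p<1+\rho$ | Theorem 3.4 |
| Hinge losses | Polynomial, under A2 and A3 | more than $n^p$ for every $p$ | Theorem 3.4 |

A constraint specifies which side of its boundary contains the solution, so a random sample of constraints is immediately useful. A hinge specifies only the boundary. Using a sample of hinges requires finding their correct sides, and our construction makes that search hard.

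## 5 Discussion

Constraints and piecewise losses can share a formulation and a convergence analysis. Under our assumptions, they cannot share Clarkson's guarantee. An efficient working set method for losses must pay for the conditioning of the problem, pay polynomially for the number of terms, or use more about $\psi$ than the oracles provide.

Some hardness assumption is necessary for Theorem 3.5. With an NP oracle, a learner could sample consistent labelings almost uniformly [22] and attain the Halving bound up to a constant. It remains open whether A1 alone gives a superpolynomial gap, and whether an efficient learner can achieve $\mathrm{poly}(n)\,m^c$ mistakes for a small constant $c$.

## References

[1] K. L. Clarkson. Las Vegas algorithms for linear and integer programming when the dimension is small. *JACM*, 1995.

[2] B. Gärtner and E. Welzl. A simple sampling lemma: analysis and applications in geometric optimization. *Discrete & Computational Geometry*, 2001.

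[3] T. B. Johnson and C. Guestrin. Unified methods for exploiting piecewise linear structure in convex optimization. *NIPS*, 2016.

[4] T. B. Johnson and C. Guestrin. A fast, principled working set algorithm for exploiting piecewise linear structure in convex problems. arXiv:1807.08046, 2018.

[5] S. Assadi, N. Karpov, and Q. Zhang. Distributed and streaming linear programming in low dimensions. *PODS*, 2019.

[6] N. Littlestone. Learning quickly when irrelevant attributes abound: a new linear-threshold algorithm. *Machine Learning*, 1988.

[7] W. Maass and G. Turán. How fast can a threshold gate learn? In *Computational Learning Theory and Natural Learning Systems*, 1994.

[8] O. Regev. On lattices, learning with errors, random linear codes, and cryptography. *JACM*, 2009.

[9] B. Applebaum, D. Cash, C. Peikert, and A. Sahai. Fast cryptographic primitives and circular-secure encryption based on hard learning problems. *CRYPTO*, 2009.

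[10] M. Alekhnovich. More on average case vs approximation complexity. *FOCS*, 2003.

[11] B. Applebaum, B. Barak, and A. Wigderson. Public-key cryptography from different assumptions. *STOC*, 2010.

[12] Q. Dao, Y. Ishai, A. Jain, and H. Lin. Multi-party homomorphic secret sharing and sublinear MPC from sparse LPN. *CRYPTO*, 2023.

[13] E. Chlamtáč, M. Dinitz, and Y. Makarychev. Minimizing the union: tight approximations for small set bipartite vertex expansion. *SODA*, 2017.

[14] A. Dhawan, C. Mao, and A. S. Wein. Detection of dense subhypergraphs by low-degree polynomials. *Random Structures & Algorithms*, 2025.

[15] A. Nemirovski and D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

[16] J. Cslovjecsek, F. Eisenbrand, C. Hunkenschröder, L. Rohwedder, and R. Weismantel. Block-structured integer and linear programming in strongly polynomial and near linear time. *SODA*, 2021.

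[17] Y. Li, J. Tang, and C. Fang. Strongly polynomial linear programming in $O(nm^2+m^{50})$ operations. arXiv:2612.15390, 2026.

[18] S. Ben-David, E. Kushilevitz, and Y. Mansour. Online learning versus offline learning. *Machine Learning*, 1997.

[19] P. M. Vaidya. A new algorithm for minimizing convex functions over convex sets. *Mathematical Programming*, 1996.

[20] I. Diakonikolas, C. Tzamos, and D. M. Kane. A strongly polynomial algorithm for approximate Forster transforms and its application to halfspace learning. *STOC*, 2023.

[21] A. Blum. Separating distribution-free and mistake-bound learning models over the Boolean domain. *SIAM Journal on Computing*, 1994.

[22] M. Jerrum, L. Valiant, and V. Vazirani. Random generation of combinatorial structures from a uniform distribution. *Theoretical Computer Science*, 1986.

[23] M. K. Kozlov, S. P. Tarasov, and L. G. Khachiyan. Polynomial solvability of convex quadratic programming. *Soviet Mathematics Doklady*, 1979.

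## Appendix A: Proof of Proposition 2.1

We apply the sampling argument of [1, 2] to models rather than to terms.

**A small family of models** Perturb $r_i$ to $r_i+\varepsilon^i$. The set of $\varepsilon$ for which a given sign vector in $\{-1,0,1\}^m$ is attained is semialgebraic. Hence the set $\mathcal{F}$ of attained sign vectors is the same for all sufficiently small $\varepsilon>0$. An arrangement of $m$ hyperplanes has at most $\sum_{j\le n}2^j\binom mj$ faces, so $|\mathcal{F}|\le(2m+1)^n$.

Each $F\in\mathcal{F}$ has at most $n$ zeros. Indeed, any $n+1$ linear parts satisfy a nontrivial linear relation, and at a common zero this relation would make a fixed nonzero polynomial in $\varepsilon$ vanish. Let $\Phi_F$ be the model of the unperturbed terms whose working set is the zero set of $F$ and whose coefficients are $\lambda=F$.

Let $F$ be the sign vector at the minimizer of the perturbed problem. Near that point, the perturbed objective equals $\psi$ plus the perturbed version of $\Phi_F$. By convexity, the two have equal minima; this is the observation in Proposition 2.1 of [3]. The perturbation changes each function by at most $\sum_i\varepsilon^i$, and some $F^\star$ occurs for arbitrarily small $\varepsilon$. Thus
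$$\min_{\mathbf{x}}\ \psi(\mathbf{x})+\Phi_{F^\star}(\mathbf{x})=f(\mathbf{x}^\star)\,.\tag{2}$$
Since $\psi+\Phi_{F^\star}\le f$, the unique minimizer in (2) is $\mathbf{x}^\star$.

**The algorithm** Let $s:=\lfloor w/(n+1)\rfloor$ and initialize $V\leftarrow\mathcal{F}$. Repeat the following steps.

1. Draw a uniform subset $R\subseteq V$ of size $\min(s,|V|)$.
2. Compute the minimizer $\mathbf{x}$ of $\psi+\max_{F\in R}\Phi_F$. Let $\mu:=\max_{F\in R}\Phi_F(\mathbf{x})$.
3. If $\mu=\sum_i|r_i(\mathbf{x})|$, return $\mathbf{x}$. Otherwise set $V\leftarrow\{F\in V:\Phi_F(\mathbf{x})>\mu\}$.

Every subproblem has value at most $f(\mathbf{x}^\star)$, so a returned point is optimal. If $\Phi_{F^\star}(\mathbf{x})\le\mu$, then (2) forces $\mathbf{x}=\mathbf{x}^\star$ and $\psi(\mathbf{x})+\mu=f(\mathbf{x}^\star)$, so the algorithm returns. Therefore $F^\star$ stays in $V$ until termination.

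By Helly's theorem, any family of models has a subfamily of at most $n+1$ models with the same subproblem value. Thus at most $n+1$ members of a family lower its value when removed individually. By uniqueness of the minimizer, a model survives step 3 exactly when adding it to $R$ raises the value. Double counting over subsets of size $s+1$ shows that the expected number of survivors is at most
$$\frac{n+1}{s+1}\,|V|\le\frac{(n+1)^2}{w}\,|V|\,.$$
The probability of needing more than $\tau$ rounds is therefore at most $|\mathcal{F}|\left((n+1)^2/w\right)^\tau$. Summing the minimum of this quantity and 1 over $\tau\ge0$ gives the bound. ∎

## Appendix B: Proof of Lemma 3.1

**Construction** Sample $S$ independent copies of the chain, with hidden points $\mathbf{u}_1,\dots,\mathbf{u}_S$. Sample $S$ independent masks, with keys $\mathbf{y}_1,\dots,\mathbf{y}_S$. Index the lists of mask $j$ by the functions of copy $j$. The new variables are $(\mathbf{x},\mathbf{x}_1,\dots,\mathbf{x}_S)\in\mathbb{R}^{N+Sk}$, and the new hidden point is
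$$\mathbf{u}:=\Big(\textstyle\sum_{j=1}^S\eta^j\mathbf{u}_j,\ \mathbf{y}_1,\dots,\mathbf{y}_S\Big).$$

Consider a function $r(\mathbf{x})=\langle\mathbf{a},\mathbf{x}\rangle-s$ of copy $j$. Let $\mu$ be $\langle\mathbf{a},\sum_{i<j}\eta^i\mathbf{u}_i\rangle$ rounded to $q^{-1}\mathbb{Z}$. For each pair $(\mathbf{z},v)$ in the list of $r$, set $\tilde v:=(v+\mu)\bmod1$. For each integer $h$ with $|h|\le k^2+2$, output the *descendant*
$$r'(\mathbf{x},\mathbf{x}_1,\dots,\mathbf{x}_S):=\langle\mathbf{a},\mathbf{x}\rangle-\eta^js+\langle\mathbf{z},\mathbf{x}_j\rangle-\tilde v-h\,.$$
Group $(j,t)$ consists of the descendants of group $t$ of copy $j$, listed by parent, then pair, then $h$. The groups are ordered lexicographically. All numbers remain dyadic, with polynomial length and magnitude.

**Signs and margin** Define $D:=\mu+\langle\mathbf{z},\mathbf{y}_j\rangle-\tilde v-h$. Then
$$r'(\mathbf{u})=\eta^jr(\mathbf{u}_j)+D+\xi\,,$$
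where $\xi$ is the rounding error plus $\langle\mathbf{a},\sum_{i>j}\eta^i\mathbf{u}_i\rangle$. The quantities $\|\mathbf{a}\|_1$, $\|\mathbf{u}_i\|_\infty$ and $|r(\mathbf{u}_j)|$ are all at most $\Gamma$. Also $1/q\le2^{-L}=\eta^{S+1}\le\eta^j\delta/16$. Hence
$$|\xi|\le1/q+2\Gamma^2\eta^{j+1}\le\tfrac3{16}\eta^j\delta\,.$$

Modulo 1, $D$ equals $\langle\mathbf{z},\mathbf{y}_j\rangle-v$. By M1, there are two cases.

- If $|D|\le2^{-L}$, we call $r'$ *faithful*. Then $|D+\xi|\le\eta^j\delta/4$. So $r'(\mathbf{u})$ has the sign of $r(\mathbf{u}_j)$, and its magnitude is at least $\frac34\eta^S\delta\ge2^{-L}$.
- Otherwise $|D|\ge1/\Gamma$. Since $|\eta^jr(\mathbf{u}_j)+\xi|\le1/(2\Gamma)$, the value $r'(\mathbf{u})$ has the sign of $D$, and its magnitude is at least $1/(2\Gamma)\ge2^{-L}$.

This proves C1.

We have $|\mu|\le\frac12$ and $|\langle\mathbf{z},\mathbf{y}_j\rangle|\le k^2$. The integer nearest to $\mu+\langle\mathbf{z},\mathbf{y}_j\rangle-\tilde v$ is therefore an allowed value of $h$. By M1, every $r$ has a faithful descendant. Form ruler $(j,t)$ by replacing each member of ruler $t$ of copy $j$ with its first faithful descendant. This proves C2, with the same value $b_t$ as in copy $j$.

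**Unpredictability** Fix $(j,t)$ and a predictor as in C3. By the two cases above, the earlier signs and the ruler can be computed from:

- copies $1,\dots,j-1$, including their hidden points;
- masks $1,\dots,j$, including their keys;
- the functions of copy $j$, the signs of its first $t-1$ groups, and its ruler $t$.

For $i>j$, mask $i$ affects the predictor's input only through its shifted pairs $(\mathbf{z},\tilde v)$. Replace the lists of these masks by null lists, one mask at a time. Each replacement changes the success probability by at most $4/k$. Otherwise, a circuit could violate M2 by sampling all other data, shifting the challenge lists, running the predictor, and checking its answer.

Shifting null lists by grid values does not change their distribution. After the replacements, the shifted lists for $i>j$ can therefore be sampled without knowing any hidden point. The predictor's whole input can now be generated from the C3 input for group $t$ of copy $j$, together with independent randomness. Its success probability is then at most $w/B+\epsilon$. The original success probability was at most $w/B+\epsilon+4S/k$. ∎

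## Appendix C: Proof of Lemma 3.2

**Part 1** Use the key $\mathbf{y}$ from A1. List $j$ contains the single pair
$$\mathbf{z}=\mathbf{A}_j/q,\qquad v=\big((\mathbf{A}\mathbf{y}+\mathbf{e})_j\bmod q\big)/q\,,$$
where entries of $\mathbf{A}$ are represented in $\{0,\dots,q-1\}$. Its residual is at most $k/q\le2^{-L}$. This gives M1, and A1 gives M2.

**Part 2: construction** Choose an integer $\beta\ge2$ with $J\le k^{\beta-1}$. Choose $g\ge3$ so that $K=k^g$ satisfies
$$K\ge kL,\qquad 2k^\beta LK^{-\theta}\le1/k\,.$$
Let $M=K^{\beta+2}$ and $q=2^L$. Take a constant $\ell\ge2(\beta+2)$ large enough for both A2 and A3.

Sample the planted list of $M$ edges from A3, with hidden set $U$. Divide $[K]$ into $k$ fixed buckets of equal size. In each bucket that meets $U$, choose one vertex of $U$ as its *representative*. Let $U_0$ be the set of representatives.

Draw independent uniform values $Y_i\in\mathbb{Z}_q$ for $i\in[K]$. If bucket $l$ has representative $i$, set $y_l:=Y_i/q$. If it has none, set $y_l:=0$.

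For each edge $e$, form a pair $(\mathbf{z},v)$ as follows. Let $z_l$ count the vertices of $e$ in bucket $l$. Write $\sum_{i\in e}Y_i\bmod q$ in binary, flip each of its $L$ bits independently with probability $K^{-\theta}$, and divide by $q$ to obtain $v$. Split the pairs, in order, into $J$ lists of length $\lfloor M/J\rfloor$, discarding any remainder.

**Part 2: linear decryption** An edge inside $U_0$ with no flipped bit has residual zero. We bound the probabilities of four bad events.

1. *Too few representatives.* The probability that $U$ fits in at most $k/4$ buckets is at most $2^k4^{-k}$. Otherwise $|U_0|>k/4$, and a planted edge lies inside $U_0$ with probability at least $5^{-\ell}$.
2. *A list has no edge inside $U_0$.* Given enough representatives, each list contains $\Omega(k)$ such edges in expectation, and the edges are independent given $U$. This event has probability at most $Je^{-\Omega(k)}$.
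3. *An edge inside $U_0$ has a flipped bit.* The expected number of edges inside $U_0$ is at most $k^\beta+M(k/K)^\ell\le2k^\beta$. This event has probability at most $2k^\beta LK^{-\theta}\le1/k$.
4. *Some other edge has residual below $1/\Gamma$.* Such an edge contains a vertex $i\notin U_0$, and $Y_i$ is independent of the key. Its value $v$ is therefore uniform given $\mathbf{z}$ and $\mathbf{y}$. This event has probability at most $3M/\Gamma$.

Thus M1 fails with probability at most $2/k$. When it fails, the sampler instead outputs the zero key and lists filled with $(\mathbf{0},0)$. Now M1 always holds, and the output distribution has changed by at most $2/k$ in total variation.

**Part 2: hiding** Consider the sampler before this modification. Its lists can be generated from the edges without knowing $U$. By A3, replacing the planted edges with uniform edges changes any efficient test's acceptance probability by at most $1/k$.

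Next replace the bits of the values $v$ by uniform bits, one position at a time, starting with the most significant. Before noise, bit $j$ of $\sum_{i\in e}Y_i$ is the parity of the $j$th bits of the $Y_i$, XORed with a function of their lower bits.

Given a challenge from A2, we can therefore simulate the step for position $j$. Sample the lower bits of every $Y_i$, and compute the lower output bits with fresh noise. For position $j$, XOR the challenge bits with the carry terms. Fill the higher positions with uniform bits. A parity challenge gives the distribution before the step, and a uniform challenge gives the distribution after it.

The $L$ steps cost at most $L/K\le1/k$ in total and produce null lists. The total advantage is at most $2/k+1/k+1/k$, which proves M2. ∎

## Appendix D: Proof of Theorem 3.4

Take the chain from Corollary 3.3, normalized as in (1). Write $G_{\le t}$ for the indices in its first $t$ groups.

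**The instance** Define
$$\zeta:=\frac{\delta}{6T},\qquad \nu:=\frac{\zeta}{8(m+n)},\qquad \omega_t:=\nu^{2t+1},\qquad \gamma:=\nu\omega_T\,.$$
For $i\in G_t$, let $c_i:=\nu^{2t}$ and $r_i(\mathbf{x}):=c_i\langle\mathbf{a}_i,\mathbf{x}\rangle$. Set
$$\begin{aligned}
D_t(\mathbf{x})&:=\min\Big\{1-\|\mathbf{x}\|_\infty,\ \min_{i\in G_{\le t}}\sigma_i\langle\mathbf{a}_i,\mathbf{x}\rangle\Big\},\\
h_t(\mathbf{x})&:=-\sum_{i\in G_{\le t}}\sigma_ir_i(\mathbf{x})+\omega_t\big(3t\zeta-D_t(\mathbf{x})\big),\\
\psi_t(\mathbf{x})&:=\frac\gamma2\|\mathbf{x}\|_2^2+\max_{s\le t}h_s(\mathbf{x})\,,
\end{aligned}$$
and take $\psi:=\psi_T$. Each $\psi_t$ is strongly convex. It depends only on the public data and the signs in $G_{\le t}$. All coefficients have polynomial encoding length.

**Which pieces are active** For $t'>t$, write $h_t-h_{t'}=\omega_t(3t\zeta-D_t)+E$. Since $|D_{t'}(\mathbf{x})|\le1+\|\mathbf{x}\|_\infty$, we have
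$$|E(\mathbf{x})|\le\nu\omega_t(m+2)(1+\|\mathbf{x}\|_\infty)\le\frac{\omega_t\zeta}{8}(1+\|\mathbf{x}\|_\infty)\,.$$
This has two consequences.

- **(a)** If $D_t(\mathbf{x})\le(3t-1)\zeta$, then $h_t(\mathbf{x})>h_{t'}(\mathbf{x})$ for every $t'>t$. Indeed, $3t\zeta-D_t(\mathbf{x})\ge\max(\zeta,\|\mathbf{x}\|_\infty-1)\ge\zeta(1+\|\mathbf{x}\|_\infty)/4$.
- **(b)** If $D_t(\mathbf{x})\ge(3t+1)\zeta$, then $h_t(\mathbf{x})<h_{t'}(\mathbf{x})$ for every $t'>t$. Indeed, $\|\mathbf{x}\|_\infty<1$, so $|E(\mathbf{x})|\le\omega_t\zeta/4$.

**The solution** By (1), $D_t(\mathbf{u})\ge\delta$ for all $t$. By (b), only $h_T$ attains the maximum at $\mathbf{u}$. Hence
$$f(\mathbf{u})\le\gamma n/8-\omega_T\delta/2<0\,.$$
On the other hand, $f(\mathbf{x})\ge h_T(\mathbf{x})+\sum_i|r_i(\mathbf{x})|\ge\omega_T(\delta/2-D_T(\mathbf{x}))$ for every $\mathbf{x}$. Thus $D_T(\mathbf{x}^\star)>0$, and $r_i(\mathbf{x}^\star)$ is nonzero with sign $\sigma_i$ for every $i$. This proves the first part of the theorem.

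**What a round reveals** A point $\mathbf{x}$ *passes $t$* if $\sigma_i\langle\mathbf{a}_i,\mathbf{x}\rangle>0$ for all $i\in G_{\le t}$. A model $(\mathcal{W},\lambda)$ *passes $t$* if $\sigma_i\lambda_i>0$ for all $i\in G_{\le t}\setminus\mathcal{W}$.

**Lemma D.1** (Locality of answers)**.** *If no point or model submitted in a round passes $t\ge1$, then the round has the same answers under $\psi_t$ as under $\psi$.*

*Proof.* Suppose some $h_{t'}$ with $t'>t$ attains the maximum defining $\psi$ at a point $\mathbf{x}$. By (a), $D_t(\mathbf{x})>(3t-1)\zeta>0$. So $\mathbf{x}$ passes $t$, and $\|\mathbf{x}\|_\infty<1$. In particular, $\mathbf{x}$ is not a submitted point.

For $s<t$, we have $D_s(\mathbf{x})\ge D_t(\mathbf{x})>(3s+1)\zeta$. By (b), $h_s$ is not active at $\mathbf{x}$. All active pieces thus have index at least $t$, so every subgradient of $\psi$ at $\mathbf{x}$ has the form
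$$-\sum_{i\in G_{\le t}}c_i\sigma_i\mathbf{a}_i+\mathbf{g},\qquad\|\mathbf{g}\|_1\le\omega_t+m\nu\omega_t+\gamma n\le2\omega_t\,.$$

Suppose further that $\mathbf{x}$ minimizes a submitted subproblem, with models $(\mathcal{W}_j,\lambda^j)$. By optimality, there are convex weights $\pi_j$ and a subgradient of the above form such that
$$\sum_j\pi_j\sum_{i\in G_{\le t}}c_i(\sigma_i-\lambda_i^j)\mathbf{a}_i=\mathbf{g}+\sum_j\pi_j\sum_{i\notin G_{\le t}}c_i\lambda_i^j\mathbf{a}_i\,.$$
Here, for $i\in\mathcal{W}_j$, the number $\lambda_i^j\in[-1,1]$ denotes a subgradient of the absolute value at $r_i(\mathbf{x})$. Take the inner product with $\mathbf{u}$ and apply (1). Since $c_i\ge\nu^{2t}$ on $G_{\le t}$,
$$\delta\nu^{2t}\sum_j\pi_j\sum_{i\in G_{\le t}}(1-\sigma_i\lambda_i^j)\le2\omega_t\,.$$
For some $j$, the inner sum is at most $2\nu/\delta<1$. Its terms are nonnegative, so model $j$ passes $t$. This is a contradiction.

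Therefore no piece beyond $h_t$ is active at any submitted point or subproblem minimizer. By continuity, $\psi=\psi_t$ near each of these points. Values and subdifferentials agree there, and by strong convexity the subproblem minimizers agree as well. ∎

**Counting rounds** Treat the algorithm's output as one additional round, containing the model with an empty working set and the output signs. Let $R_t$ be the first round in which a point or model passes $t$. Set $R_t=\infty$ if there is no such round, and set $R_0:=1$. These times are nondecreasing in $t$. Call group $t$ *skipped* if $R_t=R_{t-1}<\infty$.

We construct a predictor for $b_t$ from the input allowed in C3. Simulate the algorithm using $\psi_{t-1}$, and stop upon reaching round $R_{t-1}$. The predictor can recognize this round because it knows the earlier signs. By Lemma D.1, all preceding answers are exact. They are also computable in polynomial time, since they solve convex quadratic programs with rational data of polynomial size [23]. For $t=1$, no answers are needed.

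The predictor outputs every value of $b_t$ compatible with some point or model in round $R_{t-1}$. A value is compatible if the ruler signs that it prescribes agree with the point's signs, or with the signs of the model's coefficients outside its working set. If the round is never reached, the predictor outputs nothing.

A point is compatible with at most one value. If a model is compatible with values $b<b'$, then ruler members $b+1,\dots,b'$ all lie in its working set. A model is therefore compatible with at most $|\mathcal{W}|+1$ values, and the predictor outputs at most $w$ values in total.

If group $t$ is skipped, the output contains $b_t$. By C3,
$$\Pr[\text{group }t\text{ is skipped}]\le w/B+\epsilon=o(1)\,,$$
uniformly in $t$. By Markov's inequality, with probability $1-o(1)$ fewer than $T/2$ groups are skipped. On that event, a correct output requires $R_T>1+T/2$, so the algorithm uses more than $T/2\ge n^p$ rounds before its output. This proves the second part.

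Finally, suppose an efficient algorithm had both its round count and $w$ bounded by $n^{c}m^{o(1)}$ for a constant $c$. Under A2 and A3, apply the theorem with $p=p'=c+1$. Since $m=\mathrm{poly}(n)$ on these instances, both bounds are eventually below $n^{c+1}$, a contradiction. ∎
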